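\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\J}{\widehat{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret Bound for\\
Distributionally Robust Optimization over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Distributionally Robust Optimization (DRO) over time asks for a sequence of
decisions that hedge against an ambiguity set which is updated after every
observation. \citet{Aigner2023} treat this problem by alternating a projected
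gradient step on the distribution with a best response in the decision. Their
main theorem bounds the dynamic regret of this method. We prove that theorem,
with the same constants, in two displayed inequalities. The proof needs no
theory of gradient descent and applies to every rule that selects a
distribution from the current ambiguity set. The accompanying path length
bounds follow from one triangle inequality, without any concentration result.
Hence the guarantee holds for every step size and every data stream, and its
rate after $T$ rounds improves from $\OO(\log T/\sqrt T)$ to
$\OO(\sqrt{\log T/T})$.

\section{Introduction}

Stochastic Optimization (SO) minimizes an expected cost under one
distribution. DRO minimizes the largest expected cost over a set of
distributions, which is usually more expensive. When data arrive sequentially
and the set keeps changing, it is attractive to solve only one SO problem per
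round. \citet{Aigner2023} show that the average loss from doing so tends to
zero if the distribution is chosen by online gradient descent. In this
article, we show that their bound has an elementary reason: when two
consecutive ambiguity sets are small and close to each other, a best response
to any point of the first is nearly robust for the second.

\subsubsection*{Problem Statement.}

Let $\mX$ be an arbitrary feasible set, $\mS=\{s_1,\dots,s_n\}$ a set of
scenarios and $f\colon\mX\times\mS\to\mathbb{R}$ a bounded cost function. We
take $n=|\mS|\ge2$, since the regret is zero for a single scenario. Write
$F(x)\coloneqq(f(x,s_k))_{k=1}^n$, so that
$\mathbb{E}_{s\sim p}[f(x,s)]=\ip{p}{F(x)}$. The norm $\norm{\cdot}$ is
Euclidean, and $\mP_0$ is the probability simplex in $\mathbb{R}^n$, whose
diameter is $\sqrt2$.

In round $t=1,\dots,T$, a decision $x_t$ is made, one scenario is observed,
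and a nonempty compact ambiguity set $\mP_t\subseteq\mP_0$ is formed. The
robust optimal values and the average dynamic regret are
\[
  \J_t\coloneqq\inf_{x\in\mX}\max_{p\in\mP_t}\ip{p}{F(x)},
  \qquad
  R_T\coloneqq\frac1T\sum_{t=1}^T
  \Big(\max_{p\in\mP_t}\ip{p}{F(x_t)}-\J_t\Big)\ge0 .
\]
A number $h(T)$ is a \emph{path length bound} if
\begin{equation}\label{eq:path}
  \frac12\sum_{t=1}^T d_t^2\le h(T),
  \qquad\text{where}\quad
  d_t\coloneqq\max_{p\in\mP_{t-1},\,q\in\mP_t}\norm{p-q}.
\end{equation}
Theorem~3.1 of \citet{Aigner2023} (we use the numbering of the arXiv version)
assumes $|f|\le G$ and \eqref{eq:path}. It states that their algorithm, with
step size $\eta=\sqrt{2h(T)/(G^2Tn)}$, achieves
$R_T\le G\sqrt{2nh(T)/T}+2G/T$ with probability at least $1-\delta$, where
$\delta$ is the confidence parameter of the ambiguity sets.

\subsubsection*{Related Work.}

The only earlier proof of this theorem that we know is the original one. It
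follows the analysis of online gradient descent by \citet{Zinkevich2003}: the
variational inequality of the projection gives a one-step estimate, which is
summed and then optimized over $\eta$. Its path length bounds rest on a union
bound, which places the true distribution in all ambiguity sets, and on five
further lemmas. We retain the closing steps of that proof, namely the
comparison of a best response with $\J_{t-1}$ and the telescoping of the
values $\J_t$.

Our other tools are also known. Bounding the error of a stochastic program by
a distance between distributions is the basic idea of quantitative stability
\citep{RachevRoemisch2002}. In online learning with full information, playing
the minimizer of the previous loss has small dynamic regret when the losses
vary slowly, and no gradient steps are needed for this
\citep{Jadbabaie2015,Yang2016,CampolongoOrabona2021}.

The closest later work is by \citet{WangStellato2025}, who study the same
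notion of regret for Wasserstein balls. Their Theorem~4.1 is deterministic,
and their Definition~4.1 compares two balls through the two radii and the
distance between the centers, as we do in \eqref{eq:step}. That theorem
concerns decisions which solve a compressed DRO problem up to a given
tolerance, whereas the decisions here solve only an SO problem.
\citet{Chen2026} analyze a Wasserstein method of fixed radius with the roles
reversed, so that the decision maker takes the gradient steps.

\subsubsection*{Contribution.}

We show that both the online learning and the probabilistic part of the
original proof can be omitted.

\noindent\emph{Short Proof.} Theorem~\ref{thm:main} obtains the original
bound from the Cauchy--Schwarz inequality and a telescoping sum. It uses no
lemma.

\noindent\emph{Deterministic Path Lengths.} Lemma~\ref{lem:path} treats all
three types of ambiguity sets at once and for every data stream. It recovers
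the explicit constants of \citet{Aigner2023}. Two of their three formulas
need a restriction or a correction, as the appendix shows.

\noindent\emph{Improved Rate.} The same inequalities yield
$R_T=\OO(\sqrt{\log T/T})$.

\subsubsection*{Outline}

Section~\ref{sec:sets} recalls the ambiguity sets. Section~\ref{sec:online}
proves the regret bound and then the path length bounds.

\section{Data-Driven Ambiguity Sets}\label{sec:sets}

This section is needed only to evaluate $h(T)$. Let $\hat p_t$ be the
empirical distribution of the first $t$ observations. Fix $\delta\in(0,1)$
and put
\[
  \delta_t\coloneqq\frac{6\delta}{\pi^2t^2},
  \qquad
  K_t\coloneqq\frac12\log\frac1{\delta_t}=\log\frac{\pi t}{\sqrt{6\delta}}>0 .
\]
Each of the three sets used by \citet{Aigner2023} is compact and convex and
contains $\hat p_t$. From each definition we read off a nondecreasing sequence
$a_t=\OO(\sqrt{\log t})$ such that
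\begin{equation}\label{eq:radius}
  \norm{p-\hat p_t}\le a_t/\sqrt t
  \qquad\text{for all } t\ge1 \text{ and } p\in\mP_t .
\end{equation}

\paragraph{Confidence Intervals.}
Here $\mP_t=\{p\in\mP_0:\norm{p-\hat p_t}_\infty\le z_t/(2\sqrt t)\}$, where
$z_t>0$ is the $(1-\delta_t/2)$-quantile of the standard normal distribution.
Its density satisfies $\varphi(z_t+u)\le e^{-z_t^2/2}\varphi(u)$ for $u\ge0$.
Integration over $u\ge0$ gives $\delta_t\le e^{-z_t^2/2}$, that is,
$z_t^2\le4K_t$. Thus we take $a_t=\sqrt{nK_t}$.

\paragraph{$\ell_2$-norm Sets.}
Here $\mP_t=\{p\in\mP_0:\norm{p-\hat p_t}\le\sqrt{2n\log(2/\delta_t)/t}\}$.
Thus we take $a_t=2\sqrt{n\log(\pi t/\sqrt{3\delta})}$.

\paragraph{Kernel Based Sets.}
Let $M$ be a positive definite kernel matrix with entries at most $C$ and
smallest eigenvalue $\lambda$, and let $\norm{v}_M=\sqrt{v^\top Mv}$. Here
\[
  \mP_t=\Big\{p\in\mP_0:\norm{p-\hat p_t}_M\le
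  \sqrt{C/t}\,\big(2+\sqrt{2\log(1/\delta_t)}\big)\Big\}.
\]
Put $\kappa\coloneqq C/\lambda$, and note that $\kappa\ge1$ because
$\lambda\le M_{11}\le C$. Since $\norm{v}_M\ge\sqrt\lambda\,\norm{v}$, we take
$a_t=2\sqrt\kappa\,(1+\sqrt{K_t})$.

\section{Online Robust Optimization by Best Responses}\label{sec:online}

\subsection{Algorithm and Regret Bound}

Algorithm~2 of \citet{Aigner2023} starts from $p_0\in\mP_0$ and $x_0\in\mX$.
In round $t$, it lets $p_t$ be the Euclidean projection of
$p_{t-1}+\eta F(x_{t-1})$ onto $\mP_{t-1}$, and it lets $x_t$ solve the SO
problem for $p_t$. Whatever the value of $\eta$, its iterates therefore satisfy
\begin{equation}\label{eq:br}
  p_t\in\mP_{t-1},
  \qquad
  x_t\in\operatorname*{arg\,min}_{x\in\mX}\ip{p_t}{F(x)}
  \qquad(t=1,\dots,T).
\end{equation}
We use nothing else about the algorithm.

\begin{theorem}[Dynamic regret bound]\label{thm:main}
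Suppose that $|f|\le G$ and that \eqref{eq:path} holds. Then every sequence
satisfying \eqref{eq:br} has
\[
  R_T\le G\sqrt{\frac{2|\mS|\,h(T)}{T}}+\frac{2G}{T}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:br}, we have
$\ip{p_t}{F(x_t)}=\min_{x}\ip{p_t}{F(x)}\le\J_{t-1}$. Since
$\norm{F(x_t)}\le G\sqrt n$, every $q\in\mP_t$ satisfies
\[
  \ip{q}{F(x_t)}=\ip{p_t}{F(x_t)}+\ip{q-p_t}{F(x_t)}
  \le\J_{t-1}+G\sqrt n\,d_t .
\]
Maximize over $q$, subtract $\J_t$ and sum over $t$. With $|\J_t|\le G$ and
the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:sum}
  TR_T\le\J_0-\J_T+G\sqrt n\sum_{t=1}^Td_t\le2G+G\sqrt{2nT\,h(T)} .
\end{equation}
Division by $T$ yields the claim.
\end{proof}

The argument applies to each data stream separately. If \eqref{eq:path} is
known only with probability at least $1-\delta$, the conclusion holds on that
same event. So Theorem~\ref{thm:main} contains the original theorem in full.
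As $R_T\ge0$, it also gives $R_T\to0$ whenever $h(T)/T\to0$, which is
Corollary~3.2 of \citet{Aigner2023}.

There is a simple reason why the constants agree. The original proof discards
the negative term in the one-step estimate for gradient descent. What remains
has the form $\eta\ip{g}{v}\le\frac12\norm{v}^2+\frac{\eta^2}{2}\norm{g}^2$,
which is true for all vectors $g$ and $v$. Summing it and optimizing over
$\eta$ reproves the Cauchy--Schwarz inequality.

The appendix of \citet{Aigner2023} contains a second regret bound, with a
different step size and a separate proof. It is now a special case.

\begin{corollary}[Second regret bound]
If $|f|\le G$ and $\sum_{t=2}^Td_t\le h'(T)$, then \eqref{eq:br} implies
$R_T\le G\sqrt{|\mS|(3+2h'(T))/T}+2G/T$.
\end{corollary}

\begin{proof}
From $d_t\le\sqrt2$ we get $\sum_{t=1}^Td_t^2\le2+\sqrt2\,h'(T)$. Hence
Theorem~\ref{thm:main} applies with $h(T)=\frac32+h'(T)$.
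\end{proof}

\subsection{Deterministic Path Lengths}

From now on, the sets are those of Section~\ref{sec:sets}. We compare
consecutive sets through their centers, so the true distribution plays no
role. If scenario $s_k$ is observed in round $t\ge2$, then
$\hat p_t-\hat p_{t-1}=(e_k-\hat p_{t-1})/t$, where $e_k\in\mP_0$ is the $k$th
unit vector. This difference has norm at most $\sqrt2/t$. By
\eqref{eq:radius} and the triangle inequality,
\begin{equation}\label{eq:step}
  d_t\le\frac{2a_T}{\sqrt{t-1}}+\frac{\sqrt2}{t}
  \qquad(2\le t\le T).
\end{equation}
This already determines the rate of convergence.

\begin{corollary}[Rate of convergence]\label{cor:rate}
If $|f|\le G$, then for every data stream, \eqref{eq:br} implies
\[
  R_T\le\frac{4G\sqrt n\,a_T}{\sqrt T}
  +\frac{G\sqrt{2n}\,(1+\log T)+2G}{T}.
\]
For fixed $G$, $n$, $\delta$ and $\kappa$, this is $\OO(\sqrt{\log T/T})$.
\end{corollary}

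\begin{proof}
By \eqref{eq:step} and $d_1\le\sqrt2$, we have
$\sum_{t=1}^Td_t\le4a_T\sqrt T+\sqrt2\,(1+\log T)$. Insert this into the
first inequality of \eqref{eq:sum}.
\end{proof}

For completeness, we also derive the explicit functions
$h(T)=\OO(\log^2T)$.

\begin{lemma}[Path lengths]\label{lem:path}
For every data stream and every $\delta\in(0,1)$,
\begin{equation}\label{eq:h}
  \frac12\sum_{t=1}^Td_t^2\le2a_T^2\log T+4a_T+\frac52 .
\end{equation}
In particular, the following are path length bounds.
\begin{enumerate}
\item \textbf{Confidence intervals}, provided that $6\delta(\pi T)^6\ge1$:
  \[ h(T)=8n\log(\pi T)\,(2+\log T). \]
\item \textbf{$\ell_2$-norm sets}:
  \[ h(T)=8n\log\big(\pi T/\sqrt{3\delta}\big)\,(2+\log T). \]
\item \textbf{Kernel based sets}:
  \[ h(T)=\tfrac12\big(2+4\sqrt\kappa\big)^2
     +32\kappa\log\big(\pi T/\sqrt{6\delta}\big)\,(1+\log T). \]
\end{enumerate}
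\end{lemma}

\begin{proof}
The rounds $t\le2$ contribute at most $2$ to the left side of \eqref{eq:h}.
All stated bounds are at least $2$, so we may assume $T\ge3$. By
\eqref{eq:step}, the remaining rounds contribute at most
\[
  \sum_{t=3}^T\Big(\frac{2a_T^2}{t-1}
  +\frac{2\sqrt2\,a_T}{t\sqrt{t-1}}+\frac1{t^2}\Big)
  \le2a_T^2\log T+4a_T+\frac12 .
\]
Here the first and last terms are compared with integrals, and the middle term
telescopes by $\frac1{t\sqrt{t-1}}\le\frac2{\sqrt{t-1}}-\frac2{\sqrt t}$. This
proves \eqref{eq:h}.

For any $a\ge\max\{a_T,5/2\}$, the right side of \eqref{eq:h} is at most
$2a^2(1+\log T)$. The three formulas follow by choosing, in order,
\[
  a=2\sqrt{n\log(\pi T)},\qquad
  a=2\sqrt{n\log\big(\pi T/\sqrt{3\delta}\big)},\qquad
  a=4\sqrt{\kappa K_T}.
\]
Indeed, both logarithms and $K_T$ exceed $1$ for $T\ge3$, so $a\ge5/2$. The
inequality $a\ge a_T$ is equivalent to the proviso in the first case, is an
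equality in the second, and follows from $K_T\ge1$ in the third.
\end{proof}

Formulas 1 and 2 are those of \citet[Lemma~3.3]{Aigner2023}, where the first
is stated without a proviso. Their kernel formula has $C/\lambda^2$ in place
of $\kappa=C/\lambda$, so it follows from ours whenever $\lambda\le1$. Both
conditions hold in their experiments, which use $\delta=0.1$ and a Gaussian
kernel with unit diagonal. The appendix shows that the two unrestricted
formulas are false. The bound \eqref{eq:h} covers all parameter values.

\section{Conclusion}

The regret bound for DRO over time requires only a best response to some
distribution in the current ambiguity set. No step size has to be tuned, and
the horizon need not be known. In particular, the choice $p_t=\hat p_{t-1}$
for $t\ge2$, which is plain empirical SO, has the same regret guarantee. Any
practical advantage of the gradient step is therefore not explained by this
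bound. Coverage of the true distribution remains important for interpreting
$\J_t$ as an out-of-sample guarantee, but the regret analysis does not need
it. This matters for the confidence intervals, whose coverage is justified
only asymptotically in the original paper.

\section*{Appendix}

We show that the interval and kernel formulas of
\citet[Lemma~3.3]{Aigner2023} fail for some parameters, as do the regret
bounds obtained by substituting them. This does not affect their Theorem~3.1,
which takes a valid path length bound as a hypothesis.

Let $n=2$ and $G=1$, and let $\mX$ consist of three decisions with cost
vectors $(1,-1)$, $(-1,1)$ and $(\frac12,\frac12)$. For the kernel sets, take
$M=cI$ and $C=c$, so that the sets do not depend on $c>0$. Given $T$, choose
$\delta$ so small that $\mP_t=\mP_0$ for all $t\le T$ and all data streams.
This is possible for both types of sets, because their widths tend to infinity
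as $\delta\to0$.

Under any distribution, one of the first two decisions has nonpositive
expected cost, so the third is never a best response. Every $x_t$ thus has
worst-case cost $1$, while $\J_t=\frac12$. Consequently,
\[
  \frac12\sum_{t=1}^Td_t^2=T
  \qquad\text{and}\qquad
  R_T=\frac12 .
\]
The interval formula does not depend on $\delta$ and is $\OO(\log^2T)$. The
kernel formula with $C/\lambda^2=1/c$ in place of $\kappa$ tends to $2$ as
$c\to\infty$. Choosing first $T$ large, then $\delta$ small and then $c$
large, both formulas give $h(T)<T$ and a regret bound below $\frac12$.

The discrepancies come from two estimates in the original appendix. The bound
$z_t^2\le4\log(\pi t)$ cannot hold uniformly in $\delta$, and
$\norm{v}_M\ge\lambda\norm{v}$ should read
$\norm{v}_M\ge\sqrt\lambda\,\norm{v}$.

\end{document}
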